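# Logarithmic or Superpolynomial: Value Iteration on Smooth Trap-Free Random Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic algorithms for simple stochastic games rely on the experience that value iteration (VI) usually converges quickly. We determine when this is true for *smooth* random generators. These have finitely many classes of states, bounded degree, uniformly chosen successors, no deterministic moves, continuously distributed move probabilities bounded away from zero, and a positive fraction of terminal states with uniform payoffs. We call a generator *trap-free* if, in the limit, neither player can prevent termination.

For every smooth trap-free generator, the number of iterations needed for mean error $\varepsilon$ on large games is either $O(\log(1/\varepsilon))$ or superpolynomial in $1/\varepsilon$. The second case occurs exactly when the limit distribution of the values has an atom. The same condition decides whether VI reaches precision $1/n$ in polynomially many iterations on almost all generated games with $\Theta(n)$ states. Both cases occur, even for generators that differ only in whether the players alternate. Finally, $\exp(O(1/\varepsilon))$ iterations suffice for mean error $\varepsilon$ on large games from any smooth generator.

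## 1 Introduction

**Simple stochastic games** (SSGs) [8] are played on a finite graph by Maximizer, who wants to reach a goal, and Minimizer, who wants to prevent this. Each action leads to a random successor. The basic task in their verification is to compute the optimal probability of reaching the goal, called the value.

**Value iteration** (VI) is the usual method for this task. It needs exponentially many iterations on constructed examples [10,14], but it is fast on most case studies. *Optimistic* VI (OVI) exploits this: it iterates until the changes are small, guesses an upper bound and verifies it [11]. Azeem, Evangelidis, Křetínský, Slivinskiy and Weininger [5] extended OVI to SSGs and introduced a tunable random generator to find out which features of a model determine performance. They observed that structure matters more than size, and left clearer recommendations as future work. This raises a mathematical question: *for which generators is the optimism justified?*

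**Our contribution.** We answer this question for smooth trap-free generators (Definitions 1 and 2). Smoothness requires bounded degree, a positive rate of random terminal states, and moves with at least two random successors and continuously distributed probabilities. Subject to this, owners, numbers of actions and connections between finitely many classes of states are arbitrary. Trap-freeness excludes large regions in which one player can keep the play forever.

The deciding feature is a *plateau*: a constant fraction of the states having asymptotically the same value. Our results can be summarized as follows:

- For every smooth generator, the values have a limit distribution. The error is polynomially small in the size of the game, uniformly over all discount factors (Section 3).
- Every smooth trap-free generator is either *fast* or *slow*. Without a plateau, $O(\log(1/\varepsilon))$ iterations give mean error $\varepsilon$ on large games. With a plateau, no polynomial in $1/\varepsilon$ suffices. A corresponding dichotomy holds in terms of the number of states (Section 4).
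- For every smooth generator, $\exp(O(1/\varepsilon))$ iterations give mean error $\varepsilon$ on large games. A plateau satisfying a spectral condition forces $\exp(\varepsilon^{-\Omega(1)})$ iterations (Section 5).
- Smooth trap-free generators with one class and identically distributed moves are always fast. Making the players alternate can make such a generator slow (Section 6).

**Related work.** Stopping criteria for SSGs include bounded VI (BVI) with deflating [17] and its widest-path variant [20]. Guessing gives subexponential worst-case bounds on Markov chains [6]. Recent work gives polynomial-time algorithms for stochastic games by other methods; see [3] and the OpenAI preprint discussed there. That work does not determine how VI behaves on typical inputs.

Smoothed upper bounds are known for deterministic discounted and mean-payoff games [4,18], and smoothed lower bounds for policy iteration [7]. There the graph is adversarial and the numbers are perturbed. Another generator of SSGs is studied experimentally in [22].

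Minimax values on random trees go back to Pearl [21]. Atoms and phase transitions on trees without chance moves are studied in [2,13,19], and the general framework is that of recursive distributional equations [1]. Limit theorems for recursions on random digraphs under a contraction assumption appear in [9]. Our picture of the slow case is inspired by the slowdown of hypergraph peeling near its threshold [16]. We know of no earlier classification of generators by the convergence of VI.

## 2 Preliminaries

### 2.1 Simple stochastic games and value iteration

An SSG has an absorbing goal, an absorbing sink, and a set $S$ of further states, each owned by Maximizer or Minimizer. Every state in $S$ has finitely many actions, and each action is a distribution over successors.

We extend a vector $v:S\to\mathbb R$ by $1$ at the goal and $0$ at the sink. The value of an action under $v$ is the expectation of $v$ at the successor. The *Bellman operator* $\mathcal B$ gives each state the largest or smallest value of its actions, according to its owner. It is monotone and satisfies $\mathcal B(v+s)\le\mathcal Bv+s$ for constants $s\ge0$. Hence it is nonexpansive in the maximum norm $\|\cdot\|$.

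VI computes $\mathsf L_t=\mathcal B^t0$, which increases to the value $\mathsf V$. The vectors $\mathsf U_t=\mathcal B^t1$ are upper bounds on $\mathsf V$, but need not converge to it. For $0<\gamma<1$, the *discounted value* $\mathsf V^\gamma$ is the fixpoint of the contraction $\gamma\mathcal B$. We put $\mathsf V^1=\mathsf V$. Induction on $t$ gives

$$\mathsf V^\gamma-\gamma^t\ \le\ \mathsf L_t\ \le\ \mathsf V^\gamma+t(1-\gamma).\tag{1}$$

In particular, $\mathsf V^\gamma$ increases to $\mathsf V$ as $\gamma\uparrow1$.

### 2.2 Random generation

Fix a finite set $\mathcal C$ of *classes*. A *shape* consists of an owner and a nonempty list of actions. Each action is either an *exit* or a *move*. A move is a list of at least two *slots*, each labelled by a class. A shape whose only action is an exit is *terminal*.

**Definition 1 (Smooth generator).** A smooth generator consists of constants $D\in\mathbb N$ and $\rho,\theta>0$ and the following data.

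- For each class, a distribution on shapes with at most $D$ slots and exits in total, which gives terminal shapes probability at least $\rho$.
- For each number $k$ of slots in a move, a distribution with bounded density on the weight vectors $\{w\in[\theta,1]^k:\sum_l w_l=1\}$.

The random game $\mathcal G_n$ has $n$ states in each class, and all of the following choices are independent. Each state draws its shape. Each exit draws a uniform $u\in[0,1]$ and leads to the goal with probability $u$ and to the sink otherwise. Each slot points to a uniformly random state of its class. Each move draws its weights and follows its $l$-th slot with probability $w_l$.

**Definition 2 (Trap-free).** Fix a player and $y\in[0,1]^{\mathcal C}$, and declare each slot of class $j$ safe independently with probability $y_j$. A state of this player is safe if one of its moves has only safe slots. A state of the opponent is safe if it has no exit and only safe slots. Let $\Pi(y)_i$ be the probability that a state of class $i$ is safe. The generator is *trap-free* if, for both players, $y=0$ is the only solution of $y=\Pi(y)$.

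The generator is fixed throughout. The letters $C$ and $\kappa$ denote positive constants that depend on it and may change between occurrences. "With high probability" (w.h.p.) means with probability tending to $1$ as $n\to\infty$.

### 2.3 The limit tree

If every slot points to a fresh state, the generator produces a random game on a tree. On it we define $\mathsf L_t,\mathsf U_t,\mathsf V^\gamma$ as above and set $\mathsf V=\lim\mathsf L_t$. Inequality (1) still holds.

In $\mathcal G_n$, the forward neighbourhoods of fixed depth of two given states are disjoint trees with probability $1-O(1/n)$. By Chebyshev's inequality, the class average of any bounded function of such a neighbourhood converges in probability to its expectation on the tree. We call this fact *locality*.

A *law* is a tuple $G=(G_i)_{i\in\mathcal C}$ of distribution functions. Inequalities between laws hold for every class and every argument, so a larger law means smaller values. We write $\operatorname{mean}(G)$ for the average of the expectations, and

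$$\operatorname{dist}(G,G')=\min\{s\ge0: G(x-s)\le G'(x)\le G(x+s)\text{ for all }x\}.$$

The means of two laws differ by at most their distance.

Let $(\Phi G)_i$ be the distribution function of the Bellman update at a random state of class $i$ whose slots carry independent values with law $G$. The map $\Phi$ is monotone. Put $\Phi_\gamma G(x)=\Phi G(x/\gamma)$. Let $F^\gamma$ be the law of $\mathsf V^\gamma$ at the root of the tree, and let $F=F^1$. Then $F^\gamma=\Phi_\gamma F^\gamma$, and $F^\gamma$ decreases pointwise to $F$ as $\gamma\uparrow1$.

## 3 Values of Random Games

Locality describes a bounded number of iterations. It says nothing about $\mathsf V$ on $\mathcal G_n$, or about $n^{10}$ iterations. The following theorem closes this gap. Let $\hat F^\gamma$ be the empirical law of $\mathsf V^\gamma$ on the classes of $\mathcal G_n$, and put $\sigma_n=n^{-1/(4D+4)}$.

**Theorem 1.** *For every smooth generator there is $n_0$ such that, for all $n\ge n_0$ and each $\gamma\in(0,1]$, with probability at least $1-1/n$,*
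$$\operatorname{dist}(\hat F^\gamma,F^\gamma)\le\sigma_n .$$

The proof is in Appendix A. **The key observation** is an exact identity. Sort each class by discounted value, and replace the target of every slot by its rank. Although the order depends on the whole game, these ranks are independent and uniform.

We measure the progress of VI by the mean error
$$E_n(t)=\frac1{|S|}\sum_{s\in S}\big(\mathsf V(s)-\mathsf L_t(s)\big).$$
By Theorem 1 and locality, $E_n(t)$ converges in probability to the corresponding expectation $e(t)$ on the tree. Thus
$$T(\varepsilon)=\min\{t:e(t)\le\varepsilon\}$$
is the number of iterations needed on large games.

Define the loss from discounting by $\ell(\eta)=\operatorname{mean}(F)-\operatorname{mean}(F^{1-\eta})$. By (1),

$$\ell(\eta)-t\eta\ \le\ e(t)\ \le\ \ell(\eta)+(1-\eta)^t.\tag{2}$$

By Theorem 1, with probability at least $1-2/n$ the same bounds hold for $E_n(t)$ up to an additive $2\sigma_n$. Here $t$ and $\eta$ may depend arbitrarily on $n$.

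## 4 Fast and Slow Generators

**Definition 3 (Plateau).** A plateau is a point $c\in(0,1)$ at which some $F_i$ has an atom.

By Theorem 1, a plateau is visible in the finite games: w.h.p. a constant fraction of the values lies within $\sigma_n$ of $c$.

**Theorem 2.** *Consider a smooth trap-free generator.*

1. **Fast case.** *If there is no plateau, then $T(\varepsilon)=O(\log(1/\varepsilon))$. Moreover, there is an integer $p$ such that w.h.p. every vector $v$ with $\|v-\mathsf V\|\le1$ satisfies*
$$\|\mathcal B^{\,n^p}v-\mathsf V\|\le\tfrac12\|v-\mathsf V\|.$$
2. **Slow case.** *If there is a plateau, then $\log T(\varepsilon)/\log(1/\varepsilon)\to\infty$ as $\varepsilon\to0$. Moreover, for every fixed $a>0$ and integer $p\ge1$, w.h.p.*
$$E_n(n^p)\ge n^{-a}.$$

In particular, no such generator has a rate like $T(\varepsilon)=\Theta(1/\varepsilon)$. The proof is in Appendix B.

Intuitively, values can concentrate in a short interval only if several successors of one move do so. Without atoms, this forces $F$ to have a bounded density, and then the terminal states cause contraction.

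On a plateau, the optimal moves stay on the plateau, so progress has to spread from rare states with almost optimal alternatives. We show that the fraction of states it has reached can initially grow only subexponentially with the number of moves. Each move, however, reduces the amount of progress by a constant factor.

For the algorithms of [5], this has the following consequences.

**Corollary 1.** *For a smooth trap-free generator without a plateau, the following hold w.h.p. for all $\varepsilon\in(0,1)$, with $p$ as in Theorem 2(1).*

- *BVI terminates within $n^p\lceil\log_2(2/\varepsilon)\rceil$ iterations, even without deflating.*
- *If $0\le\mathsf V-\mathsf L\le\varepsilon/2$, the verification phase of OVI started at $\mathsf L+\varepsilon$ succeeds within $n^p$ iterations, even without deflating.*
- *If $\|\mathsf L_{t+1}-\mathsf L_t\|\le\varepsilon/(2n^p)$, then $\|\mathsf V-\mathsf L_t\|\le\varepsilon$.*

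*If there is a plateau, then for all fixed $a,p>0$, w.h.p. every vector obtained from $0$ by at most $n^p$ single-state Bellman updates, in any order, has mean error at least $n^{-a}$.*

The last statement covers the lower bounds of BVI, the widest-path method, Gauß-Seidel VI, topological VI and Algorithm 1 of [5]. It also covers the naive stopping criterion with an inverse-polynomial threshold $\xi$, which stops within $|S|/\xi+1$ iterations. It does not cover methods that solve linear systems or replace the lower bound by a guess.

## 5 Bounds for the Slow Case

Fix a plateau $c$, and let $m_i$ be the mass of $F_i$ at $c$. Consider a shape at the root of the tree, and a slot $e$ in one of its moves. Let $\mu_e$ be the product of the $m_j$ over the classes of the other slots of this move. Let $\pi_e^+$ and $\pi_e^-$ be the probabilities that the values of all *other actions* satisfy the following conditions.

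| | Maximizer | Minimizer |
|---|---|---|
| $\pi_e^+$ | $\le c$ | $>c$ |
| $\pi_e^-$ | $<c$ | $\ge c$ |

Define
$$M^\pm_{ij}=\mathbb E\sum_{e\text{ of class }j}\mu_e\pi_e^\pm ,$$
where the expectation is over the shape of a state of class $i$. These matrices describe how small upward and downward deviations spread through the plateau. Both have spectral radius at most $1$ (Lemma 7). We call the plateau *stable from below* if the spectral radius of $M^-$ is less than $1$.

**Theorem 3.** *Consider a smooth generator, not necessarily trap-free.*

1. *We have $T(\varepsilon)\le\exp(O(1/\varepsilon))$.*
2. *If some plateau is stable from below, there is $a>0$ such that $T(\varepsilon)\ge\exp(\varepsilon^{-a})$ for all small $\varepsilon$, and w.h.p. $E_n(t)\ge1/n$ for all $t\le\exp(n^a)$.*

The proof is in Appendix C.

## 6 Comparison of Generators

Call a generator *homogeneous* if it has one class and the numbers of slots of its moves are independent and identically distributed, independently of the rest of the shape. The joint distribution of the owner, the number of moves and the number of exits is arbitrary.

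**Example 1.** Let each state be terminal with probability $\rho$. Otherwise, let it have two moves with two slots each, with any weight distribution allowed by Definition 1. We compare two ways of assigning owners.

In the *coin-flip* generator there is one class, and a fair coin decides each owner. This generator is homogeneous. It is also trap-free, since for both players
$$\Pi(y)=\tfrac{1-\rho}2\big(2y^2-y^4+y^4\big)=(1-\rho)y^2.$$

In the *alternating* generator each player owns one class, and all slots point to the opponent's class. △

**Theorem 4.**

1. *A homogeneous smooth generator has no plateau. In particular, the coin-flip generator is fast for every $\rho>0$.*
2. *For $0.004\le\rho\le0.006$, the alternating generator is trap-free and has a plateau that is stable from below.*

The proof is in Appendix D. In this range of $\rho$, precision $1/n$ w.h.p. takes polynomially many iterations for the first generator and $\exp(n^{\Omega(1)})$ for the second. Yet the two agree in the share of Minimizer states, the numbers of actions and successors, and the distribution of transition probabilities. These features, which are among those analysed in [5], therefore cannot by themselves predict the speed of VI.

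The generator of [5] also assigns owners at random and fills all actions by a common procedure. It has a connectivity phase and no random terminal states, so our theorems do not apply to it verbatim. Theorem 4 suggests that the correlation between the owners of adjacent states is a parameter worth adding.

## 7 Conclusion

For smooth trap-free generators, one property of the limit distribution decides whether VI converges geometrically or more slowly than any power. In the first case, optimism is justified and deflating is unnecessary. In the second, no ordering of the Bellman updates helps.

The results are asymptotic, and we report no experiments. We have not determined the exact rate in the slow case. For plateaus that are not stable from below, we only place it between superpolynomial and exponential in $1/\varepsilon$. The classification also remains open for generators with traps, with deterministic moves or without terminal states.

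## A Proof of Theorem 1

We show that $\hat F^\gamma$ is an approximate fixpoint of $\Phi_\gamma$ (Lemmas 1 and 2), and that approximate fixpoints are close to $F^\gamma$ (Lemma 3). We first record two estimates used in all appendices.

**Shifting.** If $s\ge0$ and $G(x+s)\ge G'(x)$ for all $x$, then

$$\Phi G(x+s)\ \ge\ \Phi G'(x)+\rho\cdot\operatorname{length}\big([x,x+s]\cap[0,1]\big).\tag{3}$$

Indeed, couple the slot values so that those drawn from $G$ exceed those drawn from $G'$ by at most $s$. The same then holds for the updates, and terminal shapes contribute the last term.

**Anti-concentration.** For the weights $w$ of a move, any reals $x,x_1,\dots,x_k$, and $h>0$,

$$\mathbb P\Big(\Big|\sum_l w_lx_l-x\Big|\le h\Big)\ \le\ \frac{Ch}{\max_l|x_l-x|}.\tag{4}$$

Let $Z$ be the denominator. The claim is trivial if $Z\le2h$. Otherwise, either the event is empty or the largest and smallest $x_l$ differ by at least $Z/2$. Once all other weights are fixed, the event confines the weight of the largest $x_l$ to an interval of length at most $4h/Z$. The bounded density gives (4).

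The next lemma is analogous to the relabelling by exposure times in bootstrap percolation [15]. Here the order is not revealed sequentially, and we use a bijection instead.

**Lemma 1.** *Fix $\gamma<1$ and all shapes, weights and exit values. Rank each class by increasing $\mathsf V^\gamma$, breaking ties by index. Then the ranks of the targets of the slots are independent and uniform on $\{1,\dots,n\}$.*

*Proof.* A *wiring* $\omega$ gives each slot the index of its target within the prescribed class. Let $\mathcal B_\omega$ be its Bellman operator and $v$ its discounted value. Let $\hat\omega$ be the wiring that gives each slot the rank of its target. Write $\operatorname{sort}$ for sorting within each class, and let $\bar v=\operatorname{sort}(v)$.

Every slot sees the same number under $(\omega,v)$ as under $(\hat\omega,\bar v)$. Hence
$$v=\gamma\mathcal B_{\hat\omega}\bar v,\qquad \bar v=\operatorname{sort}(\gamma\mathcal B_{\hat\omega}\bar v).$$
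Sorting is nonexpansive, so the second equation makes $\bar v$ the unique fixpoint of a contraction determined by $\hat\omega$. The first equation then determines $v$, hence the ranking, hence $\omega$.

Thus $\omega\mapsto\hat\omega$ is an injection of a finite set into itself. It is therefore a bijection and preserves the uniform distribution. ∎

**Lemma 2.** *For large $n$ and each $\gamma<1$, with probability at least $1-1/n$ we have $|\hat F^\gamma-\Phi_\gamma\hat F^\gamma|\le Cn^{-1/(3D+3)}$ everywhere. The constants do not depend on $\gamma$.*

*Proof.* The *record* of a state consists of its shape, weights, exit values and the ranks of its targets. By Lemma 1, the records within a class are independent and identically distributed.

For a vector $g$ that is nondecreasing in each class, consider the event that the update of a record under $g$ is at most $x$. Its probability is $\Phi G(x)$, where $G$ is the empirical law of $g$. It suffices to bound the difference between its frequency and its probability uniformly in $g$ and $x$, since we may then substitute $g=\bar v$.

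Split the ranks into $b=\lfloor n^{1/(3D+3)}\rfloor$ consecutive blocks of size at most $2n/b$. Let $g^-\le g\le g^+$ be the blockwise minimum and maximum. A threshold separates $g^-$ from $g^+$ on at most one block per class. Replacing one slot at a time shows that the probabilities of the events for $g^-$ and $g^+$ differ by at most $2D/b$.

It remains to treat vectors that are constant on blocks. Partition the records into $O(b^D)$ cells according to the shape and the blocks of the slots. Within a cell, the event is an intersection or a union of at most $D$ half-spaces in the weights and exit values. These sets have VC dimension at most some $d=d(D)$.

We use the Vapnik–Chervonenkis inequality [23]: for $n$ independent samples and a family of dimension at most $d$, some frequency deviates from its probability by more than $\xi$ with probability at most $8(n+1)^de^{-n\xi^2/32}$. Take $\xi=n^{-1/3}$ and a union bound over cells and classes. The total deviation is $O(b^Dn^{-1/3}+1/b)$, as claimed. ∎

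**Lemma 3.** *Let $\gamma<1$ and $\delta,\delta'\ge0$. Let $G$ be a law on $[0,\gamma]$ with $G\ge\Phi_\gamma G-\delta$, and $G'$ a law on $[0,1]$ with $G'\le\Phi_\gamma G'+\delta'$. Then $G(x+(\delta+\delta')/\rho)\ge G'(x)$ for all $x$.*

*Proof.* By right-continuity there is a least $s\ge0$ with $G(\cdot+s)\ge G'$. Suppose $\rho s>\delta+\delta'$. For $x\ge0$ with $x+\gamma s\le\gamma$, inequality (3) gives
$$G(x+\gamma s)\ge\Phi G(x/\gamma+s)-\delta\ge\Phi_\gamma G'(x)+\rho s-\delta\ge G'(x).$$
For all other $x$, either $G(x+\gamma s)=1$ or $G'(x)=0$. So the shift $\gamma s<s$ also works, a contradiction. ∎

For $\gamma<1$, Theorem 1 follows by applying Lemma 3 to $\hat F^\gamma$ and $F^\gamma$ in both orders. For $\gamma=1$, take $\gamma_j\uparrow1$. With probability at least $1-1/n$, the bound holds for infinitely many $j$. Both sequences of distribution functions converge pointwise, so the bound passes to the limit. ∎

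## B Proofs for Section 4

The masses of $F$ at $0$ solve Minimizer's equation $y=\Pi(y)$, and the masses at $1$ solve Maximizer's. So for a trap-free generator, every atom is a plateau.

### B.1 The fast case

Assume that $F$ has no atoms. We prove that $F$ is Lipschitz, deduce contraction on the tree, and transfer it to all states of $\mathcal G_n$.

**Lemma 4.** *Every $F_i$ is Lipschitz.*

*Proof.* Let $N(z)$ be the supremum of the masses that the $F_i$ give to intervals $[x-z,x+z]$. By uniform continuity, $N(z)\to0$ as $z\to0$.

The value of a state lies in $[x-z,x+z]$ only if the value of one of its actions does. For an exit this has probability at most $2z$. For a move with slot values $X_l$, put $Z=\max_l|X_l-x|$. There are at least two independent slots, so $\mathbb P(Z\le s)\le N(s)^2$. By (4), the probability for the move is at most
$$C\,\mathbb E\min(1,z/Z)\le Cz\,I(z),\qquad\text{where } I(z)=\int_z^\infty\frac{N(s)^2}{s^2}\,ds .$$
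For $z\le1$ we have $I(z)\ge1$, and hence $N(z)\le CzI(z)$.

It follows that $-I'(z)\le CN(z)I(z)/z\le I(z)/(3z)$ for almost all small $z$. Thus $I(z)=O(z^{-1/3})$ and $N(z)=O(z^{2/3})$. This makes $I(0)$ finite, so $N(z)=O(z)$. ∎

**Lemma 5.** *There is $\kappa>0$ with $\operatorname{dist}(\Phi G,F)\le(1-\kappa)\operatorname{dist}(G,F)$ for every law $G$ on $[0,1]$.*

*Proof.* Let $K\ge1$ be a Lipschitz constant of $F$, let $\kappa=\rho/(2K)$, and let $s=\operatorname{dist}(G,F)$. If $x\ge0$ and $x+(1-\kappa)s\le1$, then (3) gives
$$\Phi G(x)\le F(x+s)-\rho s/2\le F(x+(1-\kappa)s).$$
If $x\le1$ and $x-(1-\kappa)s\ge0$, it gives
$$\Phi G(x)\ge F(x-s)+\rho s/2\ge F(x-(1-\kappa)s).$$
For all other $x$ the required inequalities are trivial. ∎

Consequently $e(t)\le(1-\kappa)^t$, which is the bound on $T$. Moreover, $\mathbb E(\mathsf U_t-\mathsf L_t)\to0$ on the tree, so $\mathsf U_t$ decreases to $\mathsf V$ almost surely.

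Call a state $s_0$ *$t$-good* if there is a path $s_0a_0\dots s_ra_r$ with $r<t$ such that:

- $a_r$ is an exit;
- under every vector between $\mathsf L_t$ and $\mathsf U_t$, each $a_j$ is better for the owner of $s_j$ than all other actions by at least $1/t$.

This property depends only on a neighbourhood of bounded depth.

**Lemma 6.** *The root of the tree is $t$-good with probability tending to $1$ as $t\to\infty$.*

*Proof.* Given the shape of a state, its action values are independent and atomless. So almost surely every state has a unique optimal action and a positive value.

Let $Z_r$ be the event that no path of optimal actions from the root uses an exit in its first $r$ steps. On $Z_r$, for all sufficiently small $s>0$, the vector $\mathcal B^r\max(\mathsf V-s,0)$ equals $\mathsf V-s$ at the root. This is because none of the finitely many optimal actions involved changes.

On the other hand, this vector is always at most $\mathsf V$, and by Lemma 5 its expected distance from $\mathsf V$ at the root is at most $(1-\kappa)^rs$. Dividing by $s$ and applying Fatou's lemma gives $\mathbb P(Z_r)\le(1-\kappa)^r$.

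So almost surely a finite path of strictly optimal actions ends in an exit. Since $\mathsf L_t$ and $\mathsf U_t$ converge to $\mathsf V$, this path witnesses $t$-goodness for all large $t$. ∎

*Proof of the contraction in Theorem 2(1).* There is $\delta_0>0$ such that w.h.p. the following holds: in every nonempty set $Y$ of at most $\delta_0n$ states, fewer than $\frac34|Y|$ states have a move with all slots in $Y$. Indeed, the probability of a violation of size $y$ is at most
$$\binom{|\mathcal C|n}{y}2^y\big(D(y/n)^2\big)^{3y/4}\le\big(C\sqrt{y/n}\big)^y .$$
For small $\delta_0$, these terms sum to $o(1)$ over $1\le y\le\delta_0n$.

By Lemma 6 and locality, we can fix $t$ such that w.h.p. the set $Y_0$ of states that are not $t$-good has size at most $\delta_0n$. Let $Y_{j+1}$ consist of the states of $Y_j$ that have a move with all slots in $Y_j$. Then $Y_J=\emptyset$ for some $J=O(\log n)$.

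First let $\|v-\mathsf V\|=s\le1/(4t)$. All iterates of $v$ stay within $s$ of $\mathsf V$. So the actions on a path witnessing goodness are optimal for $\mathsf V$ and for all these iterates. Working backwards from the exit, the error at a good state is at most $(1-\theta^t)s$ from iteration $t$ on.

Every action of a state in $Y_j\setminus Y_{j+1}$ is an exit or has a slot outside $Y_j$. By induction, the error outside $Y_j$ is at most $(1-\theta^{t+j})s$ from iteration $t+j$ on. Hence
$$\|\mathcal B^{t+J}v-\mathsf V\|\le(1-\theta^{t+J})s.$$

If $1/(4t)<s\le1$, apply this to $v'=\mathsf V+(v-\mathsf V)/(4ts)$. By nonexpansiveness, the error of $\mathcal B^{t+J}v$ is at most $s-\theta^{t+J}/(4t)$. In both cases, $O(\log n)$ iterations multiply the error by at most $1-n^{-C}$. ∎

### B.2 The slow case

Fix a plateau $c$. We show that a discount of order $\varepsilon^N$ lowers the plateau by $\varepsilon$, however large the constant $N$ is.

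**Lemma 7.** *The spectral radii of $M^+$ and $M^-$ are at most $1$.*

*Proof.* For small $z>0$, let $g_i=F_i(c+z)-F_i(c)\ge\rho z>0$. For each slot $e$, consider the event that:

- its value lies in $(c,c+z]$;
- the other slots of its move have value $c$;
- all other actions have value at most $c$ (Maximizer) or above $c+z$ (Minimizer).

These events are disjoint, and each puts the value of the state in $(c,c+z]$. Hence $M(z)g\le g$ for a nonnegative matrix $M(z)$ that tends to $M^+$ as $z\to0$. Since $g$ is positive, $M(z)$ has spectral radius at most $1$, and so does its limit. The argument for $M^-$ is symmetric. ∎

**Lemma 8.** *For every integer $N\ge1$ and all sufficiently small $\varepsilon$, we have $\ell(4\varepsilon^N/c)\ge\kappa\varepsilon$.*

*Proof.* Put $\beta=1/(6N)$, $\zeta=\varepsilon^N$ and $\gamma=1-4\zeta/c$. By Lemma 7 there are positive vectors $\nu^-\ge\nu^+$ with
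$$M^\pm\nu^\pm\le(1-\theta)^{-\beta/2}\nu^\pm .$$
Choose a small $z_0>0$ such that all $F_i$ are differentiable at $c\pm z_0$, and put $z_1=\sqrt{z_0}$. In this proof, $o(1)$ denotes a quantity that tends to zero when first $\varepsilon\to0$ and then $z_0\to0$, uniformly in the law $G$ and the point $z$ below.

For a law $G$ on $[0,1]$, define its *deficit*
$$d_i(z)=\max\big(0,\ F_i(c+z)-G_i(c-\varepsilon+z)\big).$$
Call $G$ *admissible* if $G\ge F$ and
$$d_i(z)\le\varepsilon^{1/3}\,\nu_i^\pm\max(|z|,\zeta)^{-\beta}\qquad\text{for }|z|\le z_0,$$
where the sign is $+$ for $z\ge0$ and $-$ for $z<0$. The right-hand side is $O(\varepsilon^{1/6})$. The law of the constant $0$ is admissible. We show that $\Phi_\gamma$ preserves admissibility.

**Step 1: replacing one slot at a time.** Let $G$ be admissible. For a slot of class $j$, let $X$ have distribution function $F_j(c+\cdot)$. Let $Y$ have distribution function $F_j(c+\cdot)-d_j$, which is the minimum of two distribution functions. Since $G\ge F$,

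$$d_j(y)\le F_j(c+y)-F_j(c+y-\varepsilon)\qquad\text{for all }y.\tag{5}$$

Hence $\int d_j\le\varepsilon$, and we can couple the variables so that $X\le Y\le X+\varepsilon$. Admissibility and (5) imply that each of $X$ and $Y$ equals $0$ with probability $m_j+o(1)$, and has absolute value in $(0,z_1]$ with probability $o(1)$.

Fix $z$ with $0<|z|\le z_0$. A value drawn from $G$ is stochastically at most $c-\varepsilon+Y$. Shifting all exit values by $\varepsilon$ changes the probability that an update is below a given threshold by at most $D\varepsilon$. Therefore
$$F_i(c+z)-\Phi G_i(c-\varepsilon+z)\le\mathbb P\big(\mathcal B(c+X)\le c+z\big)-\mathbb P\big(\mathcal B(c+Y)\le c+z\big)+D\varepsilon .$$

Condition on the shape, and replace $X$ by $Y$ one slot at a time. The step for a slot $e$ of class $j$ contributes exactly
$$\pi_e(z)\;\mathbb E\,d_j(\xi),\qquad\text{where }\ \xi=z+\sum_{l\ne e}\frac{w_l}{w_e}(z-Z_l).$$
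Here the $Z_l$ are the current variables, $X$ or $Y$, of the other slots of the move. The factor $\pi_e(z)$ is the probability that all other actions currently have value at most $c+z$ (Maximizer) or above $c+z$ (Minimizer).

**Step 2: the other actions.** We claim that $\pi_e(z)=\pi_e^\pm+o(1)$, with the sign of $z$. Outside an event of probability $o(1)$, each slot has either $X=Y=0$ or $|X|>z_1$.

A move with only slots of the first kind has value $c$ throughout the replacement. By (4), any other move has original value within $2z_0$ of $c$ with probability $O(z_0/z_1)=o(1)$, and the replacement changes its value by at most $\varepsilon$. An exit is within $2z_0$ of $c$ with probability $o(1)$. This proves the claim.

**Step 3: the move itself.** Condition on the $Z_l$, and put $R=\max_{l\ne e}|z-Z_l|$. Then $|\xi-z|\le R/\theta$. The event $|\xi-y|\le h$ implies $|w_ey+\sum_{l\ne e}w_lZ_l-z|\le h$. So for $R>0$, inequality (4) shows that $\xi$ has density at most $C/R$. Treating the cases $R\le\theta|z|/2$ and $R>\theta|z|/2$ separately, we obtain

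$$\mathbb E\big[|\xi|^{-\beta}\,\big|\,(Z_l)\big]\le C\max(|z|,R)^{-\beta}.\tag{6}$$

We split $\mathbb E\,d_j(\xi)$ into three parts.

- *$|\xi|>z_0$.* If $R\ge\sqrt\varepsilon$, the density bound and $\int d_j\le\varepsilon$ give $O(\sqrt\varepsilon)$. Otherwise $\xi$ is within $\sqrt\varepsilon/\theta$ of $\pm z_0$. Then (5) and differentiability give $d_j(\xi)=O(\sqrt\varepsilon)$, with a constant depending on $z_0$.
- *$|\xi|\le z_0$ and some $Z_l\ne0$.* Outside an event of probability $o(1)$, some $|Z_l|$ exceeds $z_1$, and then $R\ge z_1-z_0$. By (6), this part is $o(1)\,\varepsilon^{1/3}|z|^{-\beta}$.
- *$|\xi|\le z_0$ and all $Z_l=0$.* This has probability at most $\mu_e+o(1)$. Here $\xi=z/w_e$ has the sign of $z$, and $w_e\le1-\theta$. So $d_j(\xi)\le(1-\theta)^\beta\varepsilon^{1/3}\nu_j^\pm|z|^{-\beta}$.

Summing over slots and averaging over shapes gives

$$\begin{aligned}F_i(c+z)-\Phi G_i(c-\varepsilon+z)&\le\varepsilon^{1/3}|z|^{-\beta}\big((1-\theta)^\beta(M^\pm\nu^\pm)_i+o(1)\big)\\&\le\varepsilon^{1/3}\nu_i^\pm|z|^{-\beta},\end{aligned}\tag{7}$$

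provided first $z_0$ and then $\varepsilon$ are small enough.

**Step 4: the discount.** We have $\Phi_\gamma G\ge\Phi G\ge F$. So (7) gives the admissibility bound for $\Phi_\gamma G$ when $\zeta\le|z|\le z_0$. For $|z|<\zeta$, we use that $x/\gamma\ge x+2\zeta$ for $x\ge c/2$. Together with (7) at the point $\zeta$, this gives
$$\Phi_\gamma G_i(c-\varepsilon+z)\ge\Phi G_i(c-\varepsilon+\zeta)\ge F_i(c+z)-\varepsilon^{1/3}\nu_i^+\zeta^{-\beta}.$$
As $\nu^+\le\nu^-$, the law $\Phi_\gamma G$ is admissible.

The iterates of $\Phi_\gamma$ from the constant $0$ converge pointwise to $F^\gamma$, which is therefore admissible. Taking $z=0$ gives $F_i^\gamma(c-\varepsilon)\ge F_i(c)-O(\varepsilon^{1/6})$. For a class with $m_i>0$, it follows that $F_i^\gamma-F_i\ge m_i/2$ on $[c-\varepsilon,c)$. Integrating proves the lemma. ∎

Since $N$ is arbitrary, $\ell(\eta)\ge\eta^{b}$ for every fixed $b>0$ and all small $\eta$. Taking $\eta=t^{-2}$ in (2) gives $e(t)\ge t^{-2b}-1/t$ for large $t$. Likewise, w.h.p.
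$$E_n(n^p)\ge n^{-2pb}-n^{-p}-2\sigma_n.$$
Choosing $b$ small proves Theorem 2(2). ∎

### B.3 Proof of Corollary 1

The bound for BVI follows by applying the contraction to the vectors $0$ and $1$.

The verification phase starts at $W_0=\mathsf L+\varepsilon$, computes $W_{r+1}=\min(W_r,\mathcal BW_r)$, and succeeds when $\mathcal BW_r\le W_r$. For $r=n^p-1$ we have
$$\mathcal BW_r\le\mathcal B^{r+1}W_0\le\mathsf V+\varepsilon/2\le W_0 .$$
Also $\mathcal BW_r\le\mathcal BW_j$ for $j<r$. Since $W_r=\min(W_0,\mathcal BW_0,\dots,\mathcal BW_{r-1})$, the check succeeds.

By nonexpansiveness, the increments of VI do not grow in norm. So the third claim follows from
$$\|\mathsf V-\mathsf L_t\|\le n^p\|\mathsf L_{t+1}-\mathsf L_t\|+\tfrac12\|\mathsf V-\mathsf L_t\|.$$

Finally, by induction, a vector obtained from $0$ by $t$ single-state updates is at most $\mathsf L_t$. Theorem 2(2) gives the last claim. ∎

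## C Proof of Theorem 3

### C.1 The upper bound

We round the discounted law to a randomly shifted grid, a standard device [12]. At some scale, the result is almost a fixpoint without discount.

Let $\eta=2^{-3J}$, $\gamma=1-\eta$ and $z\in\{2^{-J-1},\dots,2^{-2J}\}$. Fix a grid of mesh $z$. Let $R(y)$ be the least grid point that is at least $y$, capped at $1$. Give the slots independent values $X_l$ with law $F^\gamma$, and let $G$ be the law of the rounded values $R(X_l)$. Then $R(\gamma\mathcal BX)$ has law $G$, while $\mathcal B(RX)$ has law $\Phi G$.

Suppose $R(\gamma\mathcal BX)\le x<\mathcal B(RX)$. As $R$ commutes with maxima and minima, some action satisfies $R(\gamma a)\le x<a'$, where $a$ and $a'$ are its values under $X$ and $RX$. For an exit, this has probability at most $\eta$.

For a move, put $W=\max X_l-\min X_l$. Two conditions are necessary:

- The interval $[\min X_l-\eta,\max X_l]$ contains a grid point, since otherwise $R(\gamma a)=a'$.
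- We have $|a-x|\le z$. By (4), this has conditional probability at most $C\min(1,z/W)$.

Thus $G\le\Phi G+\delta$, where $\delta$ depends on the grid but not on $x$. Under a uniformly random shift of the grid, the first condition has probability at most $(W+\eta)/z$. So the average of $\delta$ over shifts is at most
$$C\Big(\eta/z+\sum\mathbb E\min(W/z,\ z/W)\Big),$$
where the sum runs over the finitely many kinds of moves.

For fixed $W$, the sum of $\min(W/z,z/W)$ over all powers of two $z$ is at most $4$. Hence one of our $J$ scales, with some shift, has $\delta\le C/J$.

For every $\gamma'<1$ we have $G\le\Phi_{\gamma'}G+\delta$. By Lemma 3,
$$\operatorname{mean}(F^{\gamma'})\le\operatorname{mean}(G)+\delta/\rho\le\operatorname{mean}(F^\gamma)+z+\delta/\rho .$$
Letting $\gamma'\uparrow1$ yields $\ell(2^{-3J})\le C/J$. By (2), $e(2^{4J})\le C/J+\exp(-2^J)$, which proves part 1. ∎

### C.2 The lower bound

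Let $c$ be stable from below. We show that few actions lie just below $c$, and then lower the plateau explicitly.

**Lemma 9.** *There is $\alpha>0$ such that each action has value in $[c-z,c)$ with probability $O(z^\alpha)$.*

*Proof.* Choose $\alpha\in(0,\frac12]$, $\lambda<1$ and a positive vector $\nu$ with $\theta^{-\alpha}M^-\nu\le\lambda\nu$. Let $b_i(z)$ be the mass of $F_i$ on $[c-z,c)$, and put
$$K(z)=\sup_{s\ge z}\max_i\frac{b_i(s)}{\nu_is^\alpha}<\infty .$$

An exit lies in $[c-z,c)$ with probability at most $z$. A move with value in this interval has a slot $e$, of class $j$ say, with value $X_e<c$. Fix a small $z_1>0$ and distinguish three cases for the other slots of the move.

- They all have value $c$. Then $X_e\ge c-z/\theta$, so the probability is at most $\mu_eb_j(z/\theta)$.
- One is at distance more than $z_1$ from $c$. By (4), the probability is at most $Cz/z_1$.
- One is at a distance in $(0,z_1]$ from $c$. This condition is independent of $X_e$ and has probability $\tau(z_1)$, which tends to $0$ with $z_1$. By (4), this case has probability at most
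$$C\tau(z_1)\,z\int_z^\infty b_j(s)s^{-2}\,ds\le C\tau(z_1)K(z)z^\alpha .$$

A state has value in $[c-z,c)$ only if some action does, while all others are below $c$ (Maximizer) or at least $c-z$ (Minimizer). For the move containing $e$, the probability of the latter condition tends to $\pi_e^-$ as $z\to0$.

Choosing $z_1$ small, we obtain $\lambda'<1$ and $z_2>0$ with
$$b_i(z)\le Cz+\lambda'K(z)\nu_iz^\alpha\qquad\text{for }z\le z_2 .$$
Since $K$ is nonincreasing, $K(z)\le\max(K(z_2),\,C+\lambda'K(z))$. So $K$ is bounded, and the three estimates prove the lemma. ∎

*Proof of Theorem 3(2).* Let $r=|\mathcal C|$, let $\varepsilon$ be small, and put $J=\lfloor\varepsilon^{-\alpha/(8r)}\rfloor$. With $m=(m_i)_i$, define
$$y_0=0,\qquad y_j=M^+y_{j-1}+\varepsilon^{\alpha/2}m .$$
These vectors are nondecreasing in $j$. They vanish on classes without an atom at $c$, because $M^+_{ik}m_k>0$ implies $m_i>0$. By Lemma 7, $\|(M^+)^j\|=O(j^{r-1})$, so $\|y_J\|=O(\varepsilon^{3\alpha/8})$.

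Put $c_j=c-\varepsilon+\varepsilon(1-\theta)^j$ and $\gamma=(c-\varepsilon)/c_J$. Obtain $G\ge F$ by redistributing the atom at $c$: place mass $y_{j+1}-y_j$ on the *rung* $c_j$ for $0\le j<J$, and the rest on $c-\varepsilon$.

We claim that $\Phi_\gamma G\ge G$. Since $\Phi_\gamma G\ge F$, we only need to consider classes with an atom and $x\in[c-\varepsilon,c)$. If exactly $j\ge1$ rungs lie above $x$, then $G(x)\le F(c)-y_j$ and $x/\gamma\ge c_j$. So it suffices to show
$$\Phi G(c_j)\ge F(c)-y_j .$$

Draw slot values from $F$, and lower those equal to $c$ independently according to the redistribution. By (4), almost surely every action of original value $c$ is a move with all slots at $c$. Discard the events that some action has original value in $[c-\varepsilon,c)$, or that two slots are placed on rungs. By Lemma 9, their probability is $O(\varepsilon^\alpha+\|y_J\|^2)=o(\varepsilon^{\alpha/2})$.

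Consider an action whose original value is at most $c$ and whose new value exceeds $c_j$. It must be a move with all slots originally at $c$ and exactly one slot on a rung. That slot has weight at most $1-\theta$, so its rung lies above $c_{j-1}$. These rungs have total mass $y_{j-1}$.

Now suppose the *state* has original value at most $c$ and new value above $c_j$. Then such a move exists. At a Maximizer state, all other actions have original value at most $c$. At a Minimizer state, all other actions have original value above $c$, since otherwise a second slot would be on a rung. So the probability of this event is at most
$$M^+y_{j-1}+o(\varepsilon^{\alpha/2})\le y_j$$
in every class with an atom. This proves the claim.

Iterating $\Phi_\gamma$ from the constant $0$ now gives $F^\gamma\ge G$. Hence
$$\ell(1-\gamma)\ge\operatorname{mean}(F)-\operatorname{mean}(G)\ge\kappa\varepsilon .$$
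Since $1-\gamma\le(1-\theta)^J$ and $\ell$ is nondecreasing, $\ell(\eta)\ge\kappa(\log(1/\eta))^{-8r/\alpha}$ for small $\eta$. Both statements follow from (2) and its finite version, with $\eta=t^{-2}$ and $a$ small enough. ∎

## D Proof of Theorem 4

### D.1 Homogeneous generators

Let $A$ be the distribution function of the value of a move, and let $P(y)=\mathbb E\,y^k$, where $k\ge2$ is its number of slots. On $[0,1]$ we have $F(x)=\varphi(x,A(x))$. Here $\varphi(x,a)$ is a mixture of the functions
$$x^ba^d\qquad\text{and}\qquad1-(1-x)^b(1-a)^d,$$
which correspond to Maximizer and Minimizer states with $b$ exits and $d$ moves. In particular, $\partial_a\varphi$ is convex in $a$.

Suppose $F$ has an atom of mass $m>0$ at $c\in(0,1)$. By (4), $A(c)-A(c-)=P(m)$. By definition,
$$M^+=P'(m)\,\partial_a\varphi(c,A(c)),\qquad M^-=P'(m)\,\partial_a\varphi(c,A(c-)).$$
Both are at most $1$ by Lemma 7. Convexity then gives
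$$m=\int_{A(c-)}^{A(c)}\partial_a\varphi(c,a)\,da\le\frac{P(m)}{P'(m)}\le\frac m2,$$
a contradiction. ∎

### D.2 The alternating generator

Write $\Box$ and $\bigcirc$ for the classes of Maximizer and Minimizer. Let $A_\Box$ and $A_\bigcirc$ be the distribution functions of their move values. Put $q=1-\rho$ and $h(a)=a(2-a)$. For $x\in[0,1]$,
$$F_\Box=\rho x+qA_\Box^2,\qquad F_\bigcirc=\rho x+q\,h(A_\bigcirc).$$
A move lies between its two slots, so $A_\Box\ge F_\bigcirc^2$ and $1-A_\Box\ge(1-F_\bigcirc)^2$. The same holds with the classes exchanged. Combining these relations, and writing $\bar A=1-A_\Box$, we get

$$A_\bigcirc\ge(q+\rho x)^{10}h(A_\bigcirc)^8,\qquad \bar A\ge(1-\rho x)^{10}h(\bar A)^8 .\tag{8}$$

The function $a/h(a)^8$ attains its minimum on $(0,1]$ at $a^*=14/15$. The minimum is
$$r^*=(15/14)^7(15/16)^8=0.9671\ldots$$
For $0.004\le\rho\le0.006$ we have $q^{10}<0.961<r^*<0.970<(1-\rho/2)^{10}$.

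**No traps.** Minimizer's equations are $y_\bigcirc=q\,h(y_\Box^2)$ and $y_\Box=q\,y_\bigcirc^4$. So $a=y_\Box^2$ satisfies $a=q^{10}h(a)^8$. Since $q^{10}<r^*$, this forces $a=0$ and hence $y=0$. Maximizer's equations are symmetric. In particular, $F$ has no atom at $0$, and $\bar A(0)=1$.

**A plateau.** The derivation of the first inequality in (8) also bounds the move distribution under $\mathsf L_{t+2}$ in terms of that under $\mathsf L_t$. At $x=\frac12$, this sequence starts at $1$. It stays at least $a^*$, because $(1-\rho/2)^{10}h(a^*)^8\ge a^*$. Thus $A_\bigcirc(\frac12)\ge a^*$, and
$$\bar A(\tfrac12)\le1-(q\,h(a^*))^2<a^* .$$
By the second inequality in (8), $\bar A$ avoids a neighbourhood of $a^*$ on $[0,\frac12]$. Being monotone, it jumps across this neighbourhood at some $c\in(0,\frac12]$. So $F_\Box$ has an atom at $c$, and $a:=\bar A(c-)>a^*$.

**Stability from below.** Put $b=1-A_\bigcirc(c-)$. The matrix $M^-$ has zero diagonal, and its other entries are $4q\,m_\bigcirc(1-a)$ and $4q\,m_\Box b$. Let $Y_i=1-F_i(c-)\ge m_i$. The relations above give
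$$q\,h(a)\le Y_\Box,\qquad Y_\Box^2\le b,\qquad qb^2\le Y_\bigcirc,\qquad Y_\bigcirc^2\le a .$$
Hence
$$q^2m_\bigcirc m_\Box\,b\,h(a)\le qY_\bigcirc Y_\Box^2b\le qY_\bigcirc b^2\le Y_\bigcirc^2\le a .$$
The product of the two entries is therefore at most $16(1-a)/(2-a)$. This is less than $1$ because $a>14/15$. So the spectral radius of $M^-$ is less than $1$. ∎
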